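\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ths}{\theta^\star}
\newcommand{\Rb}{\bar R}

\title{Optimal Contextual Pricing under\\ Smooth Demand with $J$ Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the regret of contextual dynamic pricing depends on the number of jumps in the demand curve. Valuations are linear in the context. The unknown noise law consists of a density with H\"older exponent $\beta-1\in(0,1]$ and at most $J$ atoms of arbitrary masses and positions. We show that the minimax regret is, up to logarithmic factors,
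\[
\min\Big\{T^{2/3},\ \ T^{\frac{\beta+1}{2\beta+1}}J^{\frac{2\beta-2}{6\beta+3}}+\sqrt{JT}\Big\},
\]
and we attain it in polynomial time. For a Lipschitz density, the rate is $T^{3/5}J^{2/15}$ up to $J=T^{3/11}$, then $\sqrt{JT}$ up to $J=T^{1/3}$, and $T^{2/3}$ beyond. A mixture of smooth and discrete noise can therefore be polynomially harder to price than either component, even without contexts.
\end{abstract}

\section{Introduction}

A seller who learns from accepted and rejected offers needs some regularity in order to generalize from one price to another. Two kinds are well understood. Demand may be smooth, so that nearby prices sell similarly. Or buyers may have few distinct valuations, so that few prices matter. A market with a diffuse population and some clusters of identical buyers has neither property, although each of its parts has one.

We study such markets in the linear-valuation model.

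\medskip\noindent
\fbox{\parbox{0.96\textwidth}{\textbf{Contextual pricing.} In each round $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Nature reveals $x_t\in\mathbb R^d$ and draws a hidden valuation $y_t=x_t^\top\ths+\xi_t$.
\item The seller offers a price $p_t\in[0,1]$.
\item The seller learns the bit $o_t=\mathbf 1\{p_t\le y_t\}$ and earns $p_to_t$.
\end{enumerate}}}
\medskip

Xu and Wang \cite{xw26} proved that $\tO(T^{2/3})$ regret is attainable for every bounded noise law, so jumps are free when the comparison class is Lipschitz demand. Their running example, however, is far from the worst case: it is a uniform density plus one atom. Without the atom, regret $\tO(T^{3/5})$ is available from smoothness alone \cite{gong26}. With it, the guarantee reverts to $\tO(T^{2/3})$. This leaves a quantitative question: \emph{when demand is otherwise smooth, what do $J$ jumps cost?}

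Smooth demand alone costs $T^{(\beta+1)/(2\beta+1)}$, and $J$ atoms alone cost $\sqrt{JT}$. One might expect the mixture to cost their sum. It can cost more.

\paragraph{Main contribution.}
For $1<\beta\le2$ and every $J\ge1$, we prove upper and lower bounds that match, up to logarithms, at
\begin{equation}\label{eq:rate}
\Psi(T,J):=\min\Big\{T^{2/3},\ T^{\frac{\beta+1}{2\beta+1}}J^{\frac{2\beta-2}{6\beta+3}}+\sqrt{JT}\Big\}.
\end{equation}
For example, at $\beta=2$ and $J=T^{1/5}$ each component alone costs $T^{3/5}$, while the mixture costs $T^{3/5+2/75}$. A bounded number of atoms leaves the smooth exponent unchanged. Our bound improves polynomially on $T^{2/3}$ whenever $J$ is polynomially smaller than $T^{1/3}$.

\paragraph{Scope.}
Contexts and prices satisfy the assumptions of \cite{xw26}. Atoms may be arbitrarily light and arbitrarily close together, and the revenue curve may have any shape.

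\paragraph{Algorithmic idea.}
A coarse price grid needs refinement only where revenue climbs steeply between jumps. Such regions can be invisible at the accuracy used to compare prices, because many tiny jumps can cancel the climb. Our algorithm attaches to a small random fraction of its refinements a much more precise measurement of demand at two very close prices. These measurements usually fall between atoms. They therefore reveal the density, and smoothness extends that knowledge to a wide window.

\paragraph{Technical contribution.}
The lower bound uses atoms as camouflage. One atom creates a profitable price, and the others conceal the dent in the density that supplies its mass. The upper bound must pay for its precise measurements under changing contexts. A monotonicity argument shows that a measurement is cheap to continue whenever a later context needs its result. We also align residuals across contexts that use the same prices, to accuracy $\Rb^{-2/3}$ at a regret cost of $\Rb$. Uniform exploration gives only $\Rb^{-1/2}$.

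\begin{table}[t]
\centering\small
\caption{Regret under different noise laws, for $J\le T^{1/3}$.}\label{tab}
\begin{tabular}{lll}
\toprule
Noise law & Regret & Reference\\
\midrule
Lipschitz demand & $\tO(T^{2/3})$ & \cite{tullii}\\
Arbitrary, bounded & $\widetilde\Theta(T^{2/3})$ & \cite{xw26,kl}\\
$\beta$-smooth demand, no atoms & $\widetilde\Theta(T^{\frac{\beta+1}{2\beta+1}})$ & \cite{wcs,gong26}\\
$J$ atoms only, no contexts & $\widetilde\Theta(\sqrt{JT})$ & \cite{ccp,bcmg}\\
\textbf{$\beta$-smooth plus $J$ atoms, $1<\beta\le2$} & $\widetilde\Theta\big(T^{\frac{\beta+1}{2\beta+1}}J^{\frac{2\beta-2}{6\beta+3}}+\sqrt{JT}\big)$ & Theorems~\ref{thm:up} and~\ref{thm:low}\\
\bottomrule
\end{tabular}
\end{table}

\medskip
Table~\ref{tab} places the result among known rates. Sections~\ref{sec:rel} and~\ref{sec:setup} cover earlier work and the model, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:an} states the theorems and key lemmas. Appendix~\ref{app} contains complete proofs.

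\section{Related Work}\label{sec:rel}

\paragraph{Smooth demand.}
Wang, Chen and Simchi-Levi \cite{wcs} found the rate $T^{(\beta+1)/(2\beta+1)}$ without contexts. Tullii et al.\ \cite{tullii} obtained $\tO(T^{2/3})$ for contextual Lipschitz demand. Gong et al.\ \cite{gong26} attained the smooth rate for arbitrary contexts and multimodal revenue. All of these exclude atoms.

\paragraph{Discontinuous demand.}
The closest contextual result is \cite{xw26}, which improved the $\tO(T^{3/4})$ bound of \cite{xw22} for stochastic contexts. We borrow its marked-down probes and its redirection to a safer price. Without contexts, den Boer and Keskin \cite{dbk} treat piecewise parametric demand. Cesa-Bianchi, Cesari and Perchet \cite{ccp} and Bacchiocchi et al.\ \cite{bcmg} establish the rate $\sqrt{JT}$ for $J$ unknown valuations, and Lykouris et al.\ \cite{lyk} study finitely many buyer types with contexts. The parametric and finite-support models have no unknown nonparametric density, which the interaction in \eqref{eq:rate} requires.

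\paragraph{Algorithmic tools.}
Our pilot regression is that of Fan, Guo and Yu \cite{fgy}. Separating data by accuracy level goes back to Auer \cite{auer} and is used for pricing in \cite{gong26}. The refinement scheme descends from zooming \cite{ksu} and from optimistic search with unknown smoothness \cite{munos}. The calibration stage combines pairwise differencing \cite{hp} with the online Newton step \cite{hak}, whose use for confidence sets under binary feedback appears in \cite{zhang}. Lemma~\ref{lem:geo}(d) is an approximate form of monotone comparative statics \cite{topkis}.

\paragraph{Lower bounds.}
Like \cite{kl,ccp}, we perturb a distribution with flat revenue, and we use the averaging argument of \cite{acfs}. The $\sqrt{JT}$ term is due to \cite{ccp}; we rederive it in our normalization. The camouflage construction and the resulting term are new to our knowledge.

\section{Problem Setup}\label{sec:setup}

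Let $u_t=x_t^\top\ths$ and $S(w)=\Pp(\xi_t\ge w)$. The \emph{residual} of a price $p$ is $p-u_t$. Revenue, optimal revenue and gap are
\[
\pi_u(w)=(u+w)S(w),\qquad V(u)=\max_w\pi_u(w),\qquad \Gamma_u(w)=V(u)-\pi_u(w).
\]
The expected regret is $R_T=\E\sum_{t\le T}\Gamma_{u_t}(p_t-u_t)$.

\subsection{Assumptions}

The first three assumptions are those of \cite{xw26}, with prices and contexts rescaled.

\begin{assumption}[Noise]\label{a1}
The $\xi_t$ are i.i.d., have mean zero, lie in $[-c,c]$, and are independent of the contexts.
\end{assumption}
\begin{assumption}[Contexts]\label{a2}
The $x_t$ are i.i.d., with $\|x_t\|_2\le1$ and $\E[x_tx_t^\top]\succeq\lambda_0I$ for some $\lambda_0>0$.
\end{assumption}
\begin{assumption}[Price buffer]\label{a3}
For some $\kappa>0$, almost surely $u_t\in[\kappa+c,\,1-c]$.
\end{assumption}
\begin{assumption}[Smooth part and jumps]\label{a4}
The law of $\xi_t$ is $f(w)\,dw$ plus at most $J$ point masses. For some $\beta\in(1,2]$ and all $w,w'\in[-c,c]$,
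\[
0\le f(w)\le H,\qquad |f(w)-f(w')|\le H|w-w'|^{\beta-1}.
\]
\end{assumption}

\paragraph{Scope of the assumptions.}
The seller knows $T$, $J$, $\beta$, $c$ and $\lambda_0$. The density need not vanish at $\pm c$, so the cliff noise of \cite{xw26} is covered with $\beta=2$ and $J=1$. It matters that $f$ is H\"older on the whole interval. If $f$ could also jump, one atom would force $\Omega(T^{2/3})$ regret (Appendix~\ref{app:low}).

\subsection{Notation}

Constants $C$ and $O(\cdot)$ depend only on $(\beta,H,\kappa)$. We take $T$ large in terms of these, which affects only the constants, and $o(\cdot)$ refers to $T\to\infty$ uniformly in everything else. The notation $\tO(\cdot)$ also hides powers of $\log T$ and polynomial factors in $d$ and $1/\lambda_0$. A \emph{dyadic} number is an integer power of two.

We allow all real prices. A negative price is executed as $0$. A price above $1$ is executed as $1$ and recorded as a rejection. The recorded bit is then $\mathbf 1\{p_t\le y_t\}$, and the true revenue is at least the nominal one.

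\section{Algorithm}\label{sec:alg}

For $J>T^{1/3}$ we run the algorithm of \cite{xw26}, whose Theorem~1 gives $R_T=\tO(T^{2/3})$ under Assumptions~\ref{a1}--\ref{a3}. For $1\le J\le T^{1/3}$ we run \emph{Refine-and-Test Pricing} (Algorithm~\ref{alg}), with
\[
\Lambda=\lceil\log T\rceil,\quad N=\max\Big\{J,\big(TJ^{4(\beta-1)/3}\big)^{\frac1{2\beta+1}}\Big\},\quad \eps=\sqrt{N/T},\quad \Rb=T\eps=\frac N\eps .
\]
Then $\Rb\le\Psi(T,J)$. Let $L=\Rb^{-1/3}$, let $h_0$ be the largest dyadic number at most $1/(\Lambda N)$, and let $\Delta=h_0/8$. Below, $Z$ always denotes a fresh draw from the Laplace density $e^{-|z|/L}/(2L)$.

\paragraph{Stage 1: pilot estimates.}
\begin{enumerate}[itemsep=2pt]
\item Post uniform prices on $[0,1]$ for $\lceil d\Lambda^2/(\lambda_0\Delta)^2\rceil$ rounds. Let $\hat\theta_0$ be the least-squares fit of $o_t$ on $x_t$, and write $\hat u_t=x_t^\top\hat\theta_0$.
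\item For each integer $k$ with $|kL|\le c+3L$, post $\hat u_t+kL-\Delta$ for $\lceil\Lambda^2/L^2\rceil$ rounds. Let $\hat s_k$ be the fraction of sales. Define
\[
\phi_k(z)=(z+kL)\hat s_k,\quad \hat V=\max_k\phi_k,\quad I_k=\{z\in[-1,2]:\phi_k(z)\ge\hat V(z)-12L\}.
\]
Each $I_k$ is an interval, since $\hat V-\phi_k$ is convex.
\item Discard every $k$ with $|I_k|<L$. Label each other $k$ by $(a,\lceil\min I_k/a\rceil)$, where $a$ is dyadic and $4a\le|I_k|<8a$. A \emph{group} $g$ is the set of indices with a given label. Put
\[
X_g=\Big\{x:x^\top\hat\theta_0\in\bigcup_{k\in g}I_k\Big\},\qquad \omega_g=(\min g-1)L .
\]
Let $Q$ be the largest number of sets $X_g$ with a common point.
\item For each group, post $\hat u_t+\omega_g+Z$ for $\lceil\Lambda^4/L^2\rceil$ rounds. Let $\hat\gamma_g$ be the average of $-\operatorname{sgn}(Z)o_t/L$, and put $\gamma_g=\max\{\hat\gamma_g/2,1/\Lambda\}$.
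\end{enumerate}

\paragraph{Stage 2: paired calibration.}
Start with $\theta=\hat\theta_0$ and $A=\Delta^{-2}I$, and run $\lceil L^{-4}\rceil$ rounds. Assign each round to at most one group, choosing each $g$ with $x_t\in X_g$ with probability $q_g=1/(Q\Lambda\gamma_g)$. In an unassigned round, post $\hat u_t+(k-1)L-\Delta$, where $k$ maximizes $\phi_k(\hat u_t)$.

The rounds assigned to $g$ are paired consecutively. For a pair with contexts $x,x'$, let $z=x'-x$. Post $x^\top\hat\theta_0+\omega_g+Z$ in its first round. Post $x^\top\hat\theta_0+z^\top\theta+\omega_g+Z$ in its second round, using the current $\theta$. With $Y$ the second outcome minus the first, update
\[
A\leftarrow A+\gamma_g^2zz^\top,\qquad\text{then}\qquad \theta\leftarrow\Pi_A\big(\theta+\gamma_gYA^{-1}z\big).
\]
Here $\Pi_A$ is the projection onto $\{\theta:\|\theta-\hat\theta_0\|_2\le\Delta\}$ in the norm $\|\cdot\|_A$. At the end, freeze $A$, set $\hat\theta=\theta$, and put $\rho^2=1+4\Lambda+\log\det(\Delta^2A)$.

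\paragraph{Roots and levels.}
A \emph{root} is an integer $j$ such that $\hat b_j:=jh_0/2$ has $|\hat b_j|\le c+h_0$. It belongs to the group, if any, that contains $\lfloor\hat b_j/L\rfloor-1$. A root in group $g$ is \emph{available} in round $t$ if $x_t\in X_g$. Let $\bar x_g$ be the first Stage~3 context in $X_g$, and define
\[
P_j(x)=\hat b_j+\bar x_g^\top\hat\theta_0+(x-\bar x_g)^\top\hat\theta,\qquad r_t=\rho\max_{g:\,x_t\in X_g}\|x_t-\bar x_g\|_{A^{-1}} .
\]
The price $P_j(x)$ aims at the fixed, unknown residual $b_j=\hat b_j+\bar x_g^\top(\hat\theta_0-\ths)$. For a root that is never available, set $b_j=\hat b_j$. A \emph{level} is a dyadic number in $[\eps,1]$. Let $\delta_t$ be the smallest level that is at least $\min\{1,\Lambda\eps r_t/L^2\}$.

\paragraph{Sites and scores.}
A \emph{site} $v$ has a root $j$, an offset $y$, a level $\delta$, and its own list of outcomes. Its nominal location, true location and current quote are
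\[
\hat w_v=\hat b_j+y,\qquad w_v=b_j+y,\qquad p_v=P_j(x_t)+y .
\]
We also write $w_v^-=w_v-2\delta$. To \emph{probe} $v$ is to post $p_v-\delta$ and append the outcome to its list. Its \emph{score} is $U_v=p_vm_v$, where
\[
m_v=\min\Big\{1,\ \min_{k\ge1}\big(\text{mean of the last $k$ outcomes}+\Lambda/\sqrt k\big)\Big\}
\]
and $m_v=1$ for an empty list. A site is \emph{mature} once it has at least $\Lambda^2/\delta^2$ outcomes.

\paragraph{Nodes.}
A \emph{node} of \emph{type} $(\delta,h)$ is a site of level $\delta$ with a dyadic width $h\le h_0$ and an offset in $h\mathbb Z\cap[0,h_0)$. It represents the cell $[w_v,w_v+h)$. Initially, every root has its node of width $h_0$ at every level. Roots with $\hat b_j\le-c+h_0$ also have all their nodes of type $(\delta,\delta)$ at each level $\delta<h_0$. To \emph{open} a node is to create its two halves, of type $(\delta/2,h/2)$, if they do not yet exist.

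\paragraph{Density tests.}
For a type with $\delta\le h\le h_0$, define
\[
\sigma=\delta/h,\qquad W=(\sigma/\Lambda)^{1/(\beta-1)},\qquad K=NW,\qquad \ell=h\min\{1,K/J\}.
\]
When a node $v$ of this type is opened, it receives a \emph{test} with probability $1/K$. The test draws $y\sim\mathrm{Unif}[0,h]$ and creates two sites with the root and level of $v$, at true locations $w_v^--y-\ell$ and $w_v^--y$. To \emph{advance} the test, probe one of the two sites, chosen by a fair coin. Record $2o_t/\ell$ for the left site and $-2o_t/\ell$ for the right. The test is \emph{finished} after $\lceil\Lambda^4/(\sigma\ell)^2\rceil$ advances, and its output is the average record.

The \emph{window} of a node, and of its test, is the interval $[iW,(i+1)W)$, $i\in\mathbb Z$, that contains $\hat w_v$. Each type has its own windows. A node is \emph{certified flat} if its window has more than $\Lambda$ finished tests and $m_v-p_v\hat f<\sigma/4$, where $\hat f$ is the smallest of their outputs.

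\begin{algorithm}[ht]
\caption{Refine-and-Test Pricing}\label{alg}
Run Stages 1 and 2. In each remaining round $t$ (\textbf{Stage 3}), set $M=-\infty$ and do the following.
\begin{enumerate}[itemsep=2pt]
\item Visit the levels $\delta=1,\frac12,\dots,\delta_t$ in order. At level $\delta$, use only sites of that level with available roots.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Set $M\leftarrow\max\{M,\ \max_{\text{nodes }v}U_v-7\delta\}$. A node with $U_v\ge M-3\delta$ is a \emph{survivor}. If some survivor is not mature, probe it and end the round.
\item If both sites of some unfinished test have score at least $M-42\delta$, advance that test and end the round.
\item For each dyadic $h\in[\delta,h_0]$, let $E$ be the set of unopened survivors of width $h$. Its \emph{extremes} are a leftmost and a rightmost member, by nominal location. A member is \emph{interior} if its nominal distance from both extremes exceeds $3W$. With probability $\eps\delta$, open the extremes, and also open one interior member that is not certified flat, if there is one. New sites appear only after the round ends.
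\end{enumerate}
\item If the round has not ended, let $v$ be the node that attained $M$ and let $\delta$ be its level. Post $p_v-3\delta$.
\end{enumerate}
\end{algorithm}

\subsection{Mechanics of the Algorithm}

\paragraph{Refinement.}
The ratio $\sigma=\delta/h$ is preserved by opening, and acts as a guess for the slope of revenue just below the optimum. A nearly optimal point with slope of order $\sigma$ must have an atom or an end of the support within $O(h)$. Otherwise revenue would climb above its maximum. So only $O(J)$ openings of each type are useful, and the tests exist to stop the useless ones.

\paragraph{Origin of the exponent.}
A test costs about $(J/K)^2$ times as much as evaluating a node. Testing one opening in $K$ is therefore affordable when $K\ge J^{2/3}$. Each window wastes about $K$ openings before it is certified, for a total of $K/W$. The initial grid handles slopes up to about $N\eps$, so the narrowest windows have width about $(N\eps)^{1/(\beta-1)}$. We chose $N$ to be the least value with $N\ge J$ and $N\ge J^{2/3}/(N\eps)^{1/(\beta-1)}$.

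\paragraph{Role of the extremes.}
A test may stall because the contexts for which it is cheap stop arriving. Such a stall cannot hold up a context whose nearly optimal residuals lie on both sides of the test. Near the ends of that range, opening the extremes makes progress without any test.

\section{Regret Analysis}\label{sec:an}

\begin{theorem}[Upper bound]\label{thm:up}
Under Assumptions~\ref{a1}--\ref{a4}, for every $J\ge1$, the policy of Section~\ref{sec:alg} has $R_T\le\tO(\Psi(T,J))$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
There are absolute constants $c_0,H_0>0$ with the following property. For all $\beta\in(1,2]$, all integers $d,J,T\ge1$ and every policy, some instance satisfies Assumptions~\ref{a1}--\ref{a4} with $c=\kappa=1/5$, $\lambda_0=1/d$ and $H=H_0$, and has $R_T\ge c_0\Psi(T,J)$. The value $u_t$ is constant in this instance.
\end{theorem}

\paragraph{Proof architecture.}
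For $w\in[-c,c]$, let $\pi_u'(w)=S(w)-(u+w)f(w)\le1$ be the slope of revenue between jumps. In a Stage~3 round, let $w_t^\star$ be the smallest maximizer of $\pi_{u_t}$. Set $\sigma_t=1$ if $w_t^\star\le-c+h_0$. Otherwise let $\sigma_t$ be the smallest dyadic number that is at least $\max\{\pi'_{u_t}(w_t^\star),\eps\}$.

Take the root with $\hat b_j\in(w_t^\star-5h_0/8,\ w_t^\star-h_0/8]$. When $|b_j-\hat b_j|\le\Delta$, we have $w_t^\star\in[b_j,b_j+h_0)$. The \emph{target} at level $\delta$ is the node of this root and level, of width $\min\{h_0,\delta/\sigma_t\}$, whose cell contains $w_t^\star$. It may not exist yet, but the target at level $1$ always does.

Let $D_t$ be the smallest visited level whose target exists. The round is \emph{blocked} if $D_t$ is not the last level visited. We bound regret in terms of $\sum_tD_t$, and bound that sum by counting probes and blocked rounds.

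\paragraph{Key lemmas.}
The first lemma summarizes Stages 1 and 2.

\begin{lemma}[Calibration]\label{lem:cal}
Stages 1 and 2 have expected regret $\tO(\Rb)$. They determine an event $\mathcal E$ of probability $1-O(T^{-2})$ such that $\E[r_t\mathbf 1_{\mathcal E}]=\tO(L^2)$. On $\mathcal E$, we have $|b_j-\hat b_j|\le\Delta$ for all roots, and in each Stage~3 round:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item every available root has $|P_j(x_t)-u_t-b_j|\le\min\{4\Delta,r_t\}$;
\item root $j$ is available if some $w$ has $|w-\hat b_j|\le L$ and $\Gamma_{u_t}(w)\le L$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
Demand must fall to the right of a nearly optimal price. After Laplace smoothing, the difference of two outcomes therefore responds to the error in $\theta$. See Appendix~\ref{app:cal}.
\end{proof}

A Stage~3 round is \emph{regular} if $\mathcal E$ holds and none of the statements (G1)--(G3) of Appendix~\ref{app:good} has failed before it. With probability $1-O(T^{-2})$, all Stage~3 rounds are regular.

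\begin{lemma}[Scores]\label{lem:score}
In a regular round with $u=u_t$, let $v$ be a site with an available root at a visited level $\delta$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $U_v\ge\pi_u(w_v)-\delta$.
\item If $v$ is mature, then $\pi_u(w_v^-)$ and the revenue of the price $p_v-3\delta$ are both at least $U_v-7\delta$. Also, $M\le V(u)$ whenever step (b) is reached.
\item If the target at level $\delta$ exists, its root is available and its score is at least $V(u)-3\delta$. Hence $M\ge V(u)-10\delta$ for the rest of the round.
\end{enumerate}
\end{lemma}

\begin{lemma}[Amount of exploration]\label{lem:count}
At each level $\delta$, the expected number of sites is $\tO(\Rb\delta)$ and the expected number of probes is $\tO(\Rb/\delta)$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:score} and~\ref{app:count}. The next one is the core of the analysis.

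\begin{lemma}[Blocked rounds]\label{lem:block}
At each level $\delta$, the expected number of regular blocked rounds with $D_t=\delta$ is $\tO(\Rb/\delta)$.
\end{lemma}
\begin{proof}[Proof sketch]
With probability $\eps\delta$, a blocked round opens either a node next to an atom or an end of the support, or an interior node whose window has few finished tests. The first outcome occurs $O(J)$ times per type, and the second $\tO(N)$ times in expectation. See Appendix~\ref{app:block}.
\end{proof}

\begin{lemma}[Cost of probes]\label{lem:cost}
If the regular rounds that probe a given site are $t_1<\dots<t_n$, their total regret is at most $C\sum_iD_{t_i}+C\Lambda^2\sqrt n$.
\end{lemma}
\begin{proof}[Proof sketch]
Probes that overshoot a jump lower the recent sales rate. This lowers the score, which stops the probing. See Appendix~\ref{app:cost}.
\end{proof}

\paragraph{Proof sketches of the theorems.}
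Lemmas~\ref{lem:cal}, \ref{lem:count} and~\ref{lem:block} give $\E\sum_tD_t=\tO(\Rb)$ over regular rounds. Lemmas~\ref{lem:score} and~\ref{lem:cost} turn this into Theorem~\ref{thm:up} (Appendix~\ref{app:up}).

For Theorem~\ref{thm:low}, start from flat revenue and remove a H\"older bump from the density in an unknown window. Return its mass as a comb of about $J$ tiny atoms, except that $J^{1/3}$ consecutive ones are merged and moved to the right. The merged atom is the only profitable price, and detecting the comb is as hard as finding that price directly (Appendix~\ref{app:low}).

\section{Discussion and Conclusion}

\paragraph{Limitations and extensions.}
The bounds match in $T$ and $J$. We have not optimized constants, logarithms or the dependence on $d$, and we report no experiments. The algorithm needs $\beta$ and an upper bound $J$. Smoothness $\beta>2$ remains open here, since both the initial grid and the calibration accuracy use $\beta\le2$. Stochastic contexts are used only in Lemma~\ref{lem:cal}.

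\paragraph{Computation.}
There are polynomially many sites, each score takes $O(T)$ operations, and each calibration update is a $d$-dimensional convex projection. The running time is polynomial in $T$ and $d$.

\paragraph{Conclusion.}
Jumps have a definite cost when demand is otherwise smooth. A few of them multiply the smooth rate by $J^{(2\beta-2)/(6\beta+3)}$, because they can disguise the density. Larger numbers behave like $J$ bandit arms, and $T^{1/3}$ of them make the problem as hard as the fully agnostic one.

\appendix
\section{Proofs for the Refine-and-Test Analysis}\label{app}

Until Appendix~\ref{app:low} we assume $J\le T^{1/3}$. If the horizon ends during Stage 1 or 2, we analyze the completed stages, which only adds regret.

\subsection{Parameter relations and revenue geometry}

The definitions give $J\le N\le T^{1/3}$, so $N\eps\le1$. They also give $N^\beta\eps\ge J^{2(\beta-1)/3}\ge1$. Since $\beta\le2$, it follows that
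\begin{equation}\label{eq:par}
N^2\le\Rb\le N^3,\qquad L\ge\Lambda h_0,\qquad L^2\le\min\{\eps,N^{-4/3}\},\qquad h_0^\beta\le\eps/\Lambda .
\end{equation}
For a type with $\eps\le\delta\le h\le h_0$, we have $\sigma/\Lambda\ge N\eps$ and $(N\eps)^{1/(\beta-1)}\ge J^{2/3}/N$. Hence
\begin{equation}\label{eq:type}
K\ge J^{2/3},\qquad \Lambda h_0\le W\le1,\qquad \ell\ge\frac{\delta L^2}{\Lambda\eps}.
\end{equation}
To check the last inequality, note that $\ell=h\ge\delta$ when $K\ge J$. Otherwise, since $y\mapsto y^{1/(\beta-1)-1}$ is nondecreasing,
\[
\ell=\frac{\delta N}{J\Lambda}\cdot\frac{W}{\sigma/\Lambda}\ge\frac{\delta N}{J\Lambda}\cdot\frac{J^{2/3}/N}{N\eps}\ge\frac{\delta}{\Lambda\eps N^{4/3}}\ge\frac{\delta L^2}{\Lambda\eps}.
\]

\begin{lemma}[Revenue geometry]\label{lem:geo}
Let $u,u'\in[\kappa+c,1-c]$, $y\ge0$ and $0\le\tau\le\kappa/2$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
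\item If $u+w\ge0$, then $\Gamma_u(w-y)\le\Gamma_u(w)+y$.
\item If $[w-y,w]\subset[-c,c]$, then $\Gamma_u(w-y)\le\Gamma_u(w)+y\pi_u'(w)+2Hy^\beta$. If $[w,w+y]\subset[-c,c]$ contains no atom, then $\Gamma_u(w)\ge y\pi_u'(w)-2Hy^\beta$.
\item If $\Gamma_u(w)\le\tau$, then $w\in[-c-\tau,c]$ and $S(w)\ge\kappa/2$. If $w,w'\in[-c,c]$ both have gap at most $\tau$, then $|\pi_u'(w)-\pi_u'(w')|\le C(\tau+|w-w'|^{\beta-1})$.
\item If $w_1\le w\le w_2$, then $\Gamma_u(w)\le\Gamma_{u'}(w)+\max\{\Gamma_u(w_1),\Gamma_u(w_2)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $S(w)\le S(w-y)\le1$.

(b) In the two cases, respectively, $S(w\mp y)\ge S(w)\pm yf(w)-Hy^\beta$. Multiply by $u+w\mp y\in[0,1]$ and use $y^2f(w)\le Hy^\beta$. This gives $\pi_u(w\mp y)\ge\pi_u(w)\mp y\pi_u'(w)-2Hy^\beta$, which implies both claims.

(c) We have $V(u)\ge u-c\ge\kappa$, while $\pi_u(w)=u+w$ for $w\le-c$ and $\pi_u(w)=0$ for $w>c$. This gives the first claim. On $[-c,c]$ we have $S(w)=\pi_u(w)/(u+w)$ with $u+w\ge\kappa$. So $|S(w)-S(w')|\le C(\tau+|w-w'|)$, and Assumption~\ref{a4} gives the second claim.

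(d) Take $i=2$ if $u\ge u'$, and $i=1$ otherwise. Then
\[
\pi_u(w_i)-\pi_u(w)=\pi_{u'}(w_i)-\pi_{u'}(w)+(u-u')\big(S(w_i)-S(w)\big)\le\Gamma_{u'}(w).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cal}}\label{app:cal}

Let $\mathcal E$ be the intersection of the high-probability events below. There are $O(1/L)$ indices $k$ and groups $g$. So Stage~1 lasts $\tO(N^2+L^{-3})=\tO(\Rb)$ rounds, each with regret at most $1$.

\paragraph{Pilot and coarse grid.}
Under uniform prices, $\E[o_t\mid x_t]=x_t^\top\ths$. With $n\ge Cd\lambda_0^{-2}\log T$ such samples, least squares has error at most $C\lambda_0^{-1}\sqrt{d\log T/n}$ with probability $1-T^{-2}$ \cite[proof of Lemma~2]{xw26}. Thus $\|\hat\theta_0-\ths\|_2\le\Delta$, which gives $|b_j-\hat b_j|\le\Delta$.

By Hoeffding's inequality, $S(kL)-L\le\hat s_k\le S(kL-L)+L$ for all $k$. For a context with value $u$ and pilot value $\hat u$, this yields
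\begin{equation}\label{eq:coarse}
\pi_u(kL)-3L\le\phi_k(\hat u)\le\pi_u(kL-L)+4L,\qquad |\hat V(\hat u)-V(u)|\le4L .
\end{equation}
The second statement follows from the first and Lemma~\ref{lem:geo}(a).

For (ii), let $k=\lfloor\hat b_j/L\rfloor-1$. Then $w-3L\le kL\le w$, so $\Gamma_u(kL)\le4L$ and $\phi_k(\hat u)\ge\hat V(\hat u)-11L$. As $\hat V-\phi_k$ is $1$-Lipschitz, $I_k$ contains $[\hat u-L,\hat u+L]$. So $k$ is not discarded and $j$ is available.

\paragraph{Groups.}
An interval with label $(a,i)$ contains $[ia,(i+3)a]$ and lies in $[(i-1)a,(i+8)a]$. There are $O(\Lambda)$ values of $a$, so $Q=O(\Lambda)$. For $k,k'$ with this label, the affine function $\phi_k-\phi_{k'}$ has absolute value at most $12L$ on the smaller interval, hence at most $52L$ on the larger. With \eqref{eq:coarse},
\begin{equation}\label{eq:group}
\Gamma_u(\omega_g)\le72L\qquad\text{for every context in }X_g .
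\end{equation}
Let $\mu_g=\Pp(x_t\in X_g)$. Groups with $\mu_g=0$ play no further role.

\paragraph{Smoothed demand.}
Put $\bar S(w)=\E S(w+Z)$ and $\gamma(w)=-\bar S'(w)=\E[e^{-|\xi-w|/L}]/(2L)$. Then $\log\gamma$ is $(1/L)$-Lipschitz. Conditioning on $\xi$ shows that
\begin{equation}\label{eq:lap}
\E|S(w+Z)-S(w)|=\E[-\operatorname{sgn}(Z)S(w+Z)]=L\gamma(w).
\end{equation}
Let $y=146L/\kappa$. By \eqref{eq:group} and Lemma~\ref{lem:geo}(c),
\[
(u+\omega_g+y)\big(S(\omega_g)-S(\omega_g+y)\big)\ge yS(\omega_g)-72L\ge L .
\]
So the noise has mass at least $L/2$ within distance $y$ of $\omega_g$, and $\gamma(\omega_g)\ge e^{-146/\kappa}/4$. By \eqref{eq:lap} and Hoeffding's inequality, $\hat\gamma_g$ is within $1/\Lambda$ of an average of $\gamma$ over $[\omega_g-\Delta,\omega_g+\Delta]$. Since $\Delta=o(L)$, we get $\hat\gamma_g=(1+o(1))\gamma(\omega_g)$ and
\begin{equation}\label{eq:gam}
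\gamma_g\le\gamma(w)\le3\gamma_g\qquad\text{whenever }|w-\omega_g|\le5\Delta .
\end{equation}
By construction, $1/\Lambda\le\gamma_g\le1/L$. From here on we condition on a Stage~1 outcome with these properties.

\paragraph{Regret of Stage 2.}
An unassigned round costs at most $9L$, by \eqref{eq:coarse} and Lemma~\ref{lem:geo}(a). A round assigned to $g$ has residual $w=\omega_g+e+Z$, where $|e|\le5\Delta$ is determined before $Z$. Its regret is at most $72L+|w-\omega_g|+|S(w)-S(\omega_g)|$. The density of $e+Z$ is at most twice that of $Z$, so the expectation is at most $74L+6L\gamma_g$ by \eqref{eq:lap} and \eqref{eq:gam}. Multiplying by $q_g$ and summing over at most $Q$ groups gives $O(L)$ per round. The total is $O(L^{-3})=O(\Rb)$.

\paragraph{Confidence ellipsoid.}
Condition on all Stage~2 contexts and assignments, and order the pairs by completion. The first outcome of a pair is unused until the pair completes. So the pair's noises and Laplace draws are independent of the value of $\theta$ that it uses.

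Let $e=z^\top(\theta-\ths)$ and $w=\omega_g+x^\top(\hat\theta_0-\ths)$. Given the earlier pairs, $\E Y=\bar S(w+e)-\bar S(w)$. Since $|e|\le4\Delta$, \eqref{eq:gam} gives $e\,\E Y\le-\gamma_ge^2$. As $|Y|\le1$, Hoeffding's lemma gives
\[
\E\exp\big(\tfrac12\gamma_g^2e^2+\gamma_geY\big)\le1 .
\]
By Markov's inequality, the sum of $\gamma_g^2e^2+2\gamma_geY$ over all pairs is at most $4\Lambda$ with probability $1-T^{-2}$.

The potential $\|\theta-\ths\|_A^2$ starts at no more than $1$, and projection does not increase it. Expanding the square, an update increases it by at most
\[
\gamma_g^2e^2+2\gamma_geY+\gamma_g^2\|z\|^2_{A^{-1}},
\]
with the updated $A$. The last term is at most the increase in $\log\det A$. Hence $\|\hat\theta-\ths\|_A\le\rho$. Claim (i) follows, because $P_j(x_t)-u_t-b_j=(x_t-\bar x_g)^\top(\hat\theta-\ths)$.

\paragraph{Size of $r_t$.}
Each summand $\gamma_g^2zz^\top$ is at most $4L^{-2}I\preceq\Delta^{-2}I$. So $\rho^2\le Cd\Lambda$ always. Also, the matrix $A_{-i}$ obtained by deleting pair $i$ satisfies $A_{-i}\preceq A\preceq2A_{-i}$.

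Now condition on the assignments only, and let $n_g$ be the number of pairs in group $g$. By a Chernoff bound, with probability $1-T^{-2}$ we have $L^{-4}\mu_gq_g\le4n_g+C\Lambda$ for all $g$. The contexts assigned to $g$ are independent draws from the context law conditioned on $X_g$. Let $z_g$ be the difference of two fresh such draws, and put $\psi_g=\E\|z_g\|_{A^{-1}}^2\le4\Delta^2$. For any pair $i$ of group $g$,
\[
\psi_g\le\E\|z_g\|^2_{A_{-i}^{-1}}=\E\|z_i\|^2_{A_{-i}^{-1}}\le2\,\E\|z_i\|^2_{A^{-1}} .
\]
Multiply by $\gamma_g^2$, sum over pairs and take a trace to get $\sum_gn_g\gamma_g^2\psi_g\le2d$. Using $\gamma_g\le\Lambda\gamma_g^2$ and $\gamma_g\psi_g\le L$,
\[
\sum_g\mu_g\psi_g\le Q\Lambda L^4\sum_g(4n_g+C\Lambda)\gamma_g\psi_g=O(d\Lambda^3L^4).
\]
Given $x_t\in X_g$, the point $\bar x_g$ is either $x_t$ or an independent draw from the same conditional law. Thus $\E[r_t^2\mathbf 1_{\mathcal E}]=O(d^2\Lambda^4L^4)$, and Jensen's inequality finishes the proof. \qed

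\subsection{Good events}\label{app:good}

Work on $\mathcal E$. By Lemma~\ref{lem:cal}(i), \eqref{eq:par} and the choice of $\delta_t$, every site in use at level $\delta$ satisfies
\begin{equation}\label{eq:quote}
|p_v-u_t-w_v|\le\delta,\qquad \kappa/2\le p_v\le2 .
\end{equation}
So each probe of $v$ has residual in $[w_v^-,w_v]$ and sale probability in $[S(w_v),S(w_v^-)]$.

The two sites of a test have the same quote error in any given round, and by \eqref{eq:type} it is at most $\ell$. All residuals of a test attached to $v$ therefore lie in $w_v^--y-\delta+[-2\ell,\ell]$. Call the test \emph{dirty} if this interval contains an atom. Given the context, the mean of each record is $\Pp(\xi\in I)/\ell$ for some subinterval $I$ of length $\ell$.

The three statements that define regular rounds are as follows.
\begin{enumerate}[label=(G\arabic*),itemsep=1pt]
\item For every site and every $k$ consecutive probes of it, the mean outcome is within $\Lambda/\sqrt k$ of the mean sale probability.
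\item The output of every finished test is within $\sigma/\Lambda$ of the average conditional mean of its records.
\item At most $\Lambda$ dirty tests of each type have been created.
\end{enumerate}
By the Azuma--Hoeffding inequality, each instance of (G1) or (G2) fails with probability at most $2e^{-\Lambda^2/8}$. There are polynomially many instances.

For (G3), condition on Stages 1 and 2 and on all contexts, which fixes every $b_j$. Draw the test coin and the variable $y$ in advance for every potential node. For a given type, a given atom can make the tests of only $O(1)$ nodes dirty, each with probability at most $3\ell/h$. So the number of dirty tests is dominated by a sum of independent indicators with mean $O(J\ell/(hK))=O(1)$. It exceeds $\Lambda$ with probability at most $C^\Lambda/\Lambda!$. A union bound shows that all rounds are regular with probability $1-O(T^{-2})$.

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:score}

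By (G1), $m_v\ge S(w_v)$. With \eqref{eq:quote}, this gives (i).

A mature site has $m_v\le S(w_v^-)+2\delta$, so $U_v\le p_vS(w_v^-)+4\delta$. For any site in use, \eqref{eq:quote} gives
\begin{equation}\label{eq:minus}
\pi_u(w_v^-)\ge p_vS(w_v^-)-3\delta .
\end{equation}
The price $p_v-3\delta$ has residual at most $w_v^-$, so its revenue obeys the same lower bound. The node that attains $M$ was a survivor at its own level, so it is mature if step (b) is reached. This proves (ii).

The target's root is available by Lemma~\ref{lem:cal}(ii) with $w=w_t^\star$. If $w_t^\star\le-c+h_0$, the target has width at most $\delta$, so $\Gamma_u(w_v)\le\delta$ by Lemma~\ref{lem:geo}(a). Otherwise $w_v\ge-c$, and Lemma~\ref{lem:geo}(b) with \eqref{eq:par} gives $\Gamma_u(w_v)\le\delta+2Hh_0^\beta\le2\delta$. Now (iii) follows from (i). \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

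Level $\delta$ starts with $O(1/h_0+h_0/\eps)=\tO(N)$ nodes, since $1/\eps\le N^2$. Also $N=\Rb\eps\le\Rb\delta$. The expected number of openings at level $\delta$ is $O(\Lambda T\eps\delta)=\tO(\Rb\delta)$. Each opening creates at most two sites at level $\delta/2$ and two at level $\delta$. This proves the first claim.

Each node is probed at most $\lceil\Lambda^2/\delta^2\rceil$ times. Since $\sigma\ell=\delta\min\{1,K/J\}$ and $K\ge J^{2/3}$, the expected number of test probes caused by one opening is at most
\[
\frac1K\Big\lceil\frac{\Lambda^4}{(\sigma\ell)^2}\Big\rceil\le\frac{2\Lambda^4}{\delta^2}\max\Big\{\frac1K,\frac{J^2}{K^3}\Big\}\le\frac{2\Lambda^4}{\delta^2}.
\]
This proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

Consider a regular blocked round with $D_t=\delta$, and write $u=u_t$. The target at level $\delta/2$ does not exist, so it is not an initial node. Hence $w_t^\star>-c+h_0$, and the target at level $\delta$ is unopened and has width $h=\delta/\sigma_t\in[\delta,h_0]$. Since $\sigma_t\ge\eps/h_0>2\eps$, we also have $\pi_u'(w_t^\star)>\sigma_t/2$.

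Fix the type $(\delta,h)$, so that $\sigma=\sigma_t$. In the rest of the proof we consider only regular blocked rounds of this type.

\paragraph{Step 1: survivors are nearly optimal.}
The round reaches step (c) at level $\delta$. There, Lemma~\ref{lem:score} gives $V(u)-10\delta\le M\le V(u)$, and the target belongs to $E$. Every survivor is mature and has $U_v\ge V(u)-13\delta$. By Lemma~\ref{lem:score}(ii) and \eqref{eq:minus},
\begin{equation}\label{eq:surv}
\Gamma_u(w_v^-)\le20\delta,\qquad S(w_v^-)-32\delta/\kappa\le m_v\le S(w_v^-)+2\delta .
\end{equation}
In particular, $w_v^-\in[-c-20\delta,c]$.

\paragraph{Step 2: few nodes are ever steep.}
Call a survivor \emph{steep} in this round if $w_v^-<-c$ or $\pi_u'(w_v^-)\ge\sigma/8$. A steep survivor has $w_v^-$ within $200h$ of an atom or of $\pm c$. Otherwise Lemma~\ref{lem:geo}(b) and \eqref{eq:par} would give
\[
\Gamma_u(w_v^-)\ge25\delta-2H(200h_0)^\beta>20\delta .
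\]
This property of the location does not depend on the round. Only $O(1)$ nodes of the type lie within $200h$ of a given point. So only $O(J)$ of them are ever steep.

\paragraph{Step 3: tests are accurate at interior nodes.}
Let $v$ be interior, let $v_1,v_2$ be the extremes, and put $B_v=[w_v^--2W,\,w_v^-+2W]$. Since $h_0=o(W)$, Step~1 gives
\begin{equation}\label{eq:between}
B_v\subset[w_{v_1}^-,w_{v_2}^-]\cap[-c,c].
\end{equation}
Moreover, $B_v$ contains the sites and residuals of all tests in the window of $v$. On $B_v$, the density differs from $f(w_v^-)$ by at most $H(2W)^{\beta-1}\le2H\sigma/\Lambda$.

Atoms can only raise the mean of a record. By (G2), every finished test in the window therefore has output at least $f(w_v^-)-o(\sigma)$. If it is not dirty, its output is also at most $f(w_v^-)+o(\sigma)$. Suppose the window has more than $\Lambda$ finished tests. By (G3), one of them is not dirty, so $\hat f=f(w_v^-)+o(\sigma)$. With \eqref{eq:quote}, \eqref{eq:surv} and $\delta=o(\sigma)$,
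\begin{equation}\label{eq:slope}
m_v-p_v\hat f=\pi_u'(w_v^-)+o(\sigma).
\end{equation}

\paragraph{Step 4: every successful coin opens a node that we can count.}
Call an opening in one of our rounds \emph{wasted} if the node is interior, is not steep, and has at most $\Lambda$ finished tests in its window. We claim that a successful coin in step (c) either opens a steep node or makes a wasted opening.

A survivor within nominal distance $3W$ of the target has $|w_v^--w_t^\star|\le4W$. By Lemma~\ref{lem:geo}(c), either $w_v^-<-c$ or $\pi_u'(w_v^-)\ge\sigma/2-o(\sigma)$. If the target is not interior, this applies to an extreme, which is therefore steep. If the target is interior, then by \eqref{eq:between} and \eqref{eq:slope} it is not certified flat. So some interior node that is not certified flat is opened. If that node is not steep, \eqref{eq:slope} shows that its window has at most $\Lambda$ finished tests. This proves the claim.

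\paragraph{Step 5: few openings are wasted.}
Consider a wasted opening of $v$ in round $t$. Suppose that an earlier wasted opening, of $v'$ in round $t'$, was in the same window and received a test. We show that this test has finished.

Each of its sites has location $w=w_{v'}^--y$ with $0\le y\le2h$, and $w\in B_{v'}\subset[-c,c]$. Since $v'$ was not steep in round $t'$, Lemma~\ref{lem:geo}(b) gives
\[
\Gamma_{u_{t'}}(w)\le20\delta+2h\sigma/8+2H(2h_0)^\beta\le21\delta .
\]
Also $w\in B_v$. By \eqref{eq:between}, \eqref{eq:surv} and Lemma~\ref{lem:geo}(d), we get $\Gamma_{u_t}(w)\le41\delta$. Since $\delta\le h_0=o(L)$, Lemma~\ref{lem:cal}(ii) shows that the test's root is available in round $t$. By Lemma~\ref{lem:score}(i), both sites have score at least $V(u_t)-42\delta\ge M-42\delta$. Round $t$ passed step (b), so the test has finished.

Thus at most $\Lambda$ earlier wasted openings in the window received tests, and at most $\Lambda+1$ ever do. Each wasted opening receives a test with probability $1/K$, by a fresh coin. So a window has at most $K(\Lambda+1)$ wasted openings in expectation. There are $O(1/W)$ windows, which gives $O(N\Lambda)$ in total.

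\paragraph{Conclusion.}
New sites appear only after a round ends. So whether a round is regular and blocked does not depend on its own opening coins. By Steps 2, 4 and 5,
\[
\eps\delta\cdot\E[\text{number of regular blocked rounds of type }(\delta,h)]\le O(J+N\Lambda).
\]
Sum over the $O(\Lambda)$ widths, and use $J\le N$ and $N/\eps=\Rb$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Let the site $v$ have level $\delta$, and write $D_i=D_{t_i}\ge\delta$. Let $\nu_i$ be the sale probability of probe $i$, and put $a_i=S(w_v^-)-\nu_i\in[0,1]$. At probe $i$, Lemma~\ref{lem:score}(iii) gives
\begin{equation}\label{eq:high}
p_vm_v\ge M-42\delta\ge V(u_{t_i})-52D_i .
\end{equation}
By (G1), the regret of this probe is
\[
V(u_{t_i})-(p_v-\delta)\nu_i\le53D_i+p_v(m_v-\nu_i)\le53D_i+2a_i+\frac{4\Lambda}{\sqrt{\max\{1,i-1\}}} .
\]
It remains to bound $\sum_ia_i$. By \eqref{eq:high} and \eqref{eq:minus}, $m_v\ge S(w_v^-)-110D_i/\kappa$ at probe $i$. The definition of $m_v$ and (G1) then give, for every $k<i$,
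\begin{equation}\label{eq:suffix}
\sum_{l=i-k}^{i-1}a_l\le CkD_i+2\Lambda\sqrt k .
\end{equation}
Put $i_0=0$. While $i_s<n$, let $i_{s+1}$ be the last index that minimizes $D_i$ on $(i_s,n]$. The values $D_{i_1},D_{i_2},\dots$ are strictly increasing levels, so there are $O(\Lambda)$ blocks $(i_s,i_{s+1}]$. Apply \eqref{eq:suffix} at the last index of a block, where $D_i$ is smallest. The sum of $a_l$ over the block is then at most $1+2\Lambda\sqrt n$ plus $C$ times the sum of $D_l$ over the block. Adding the blocks proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}

Stages 1 and 2 cost $\tO(\Rb)$, and rounds that are not regular cost $O(1/T)$ in expectation. A regular round is blocked, or probes at level $D_t$, or reaches step~2 of Algorithm~\ref{alg} with $D_t=\delta_t\le2\eps(1+\Lambda r_t/L^2)$. Apply Lemmas~\ref{lem:block}, \ref{lem:count} and~\ref{lem:cal} to these three cases. Since there are $O(\Lambda)$ levels,
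\[
\E\sum_{t\text{ regular}}D_t\le\sum_\delta\delta\cdot\tO(\Rb/\delta)+\tO(T\eps)=\tO(\Rb).
\]
A regular round that reaches step~2 earns at least $M\ge V(u_t)-10D_t$, by Lemma~\ref{lem:score}. The other regular rounds are probes. By Lemma~\ref{lem:cost}, they cost at most $C\sum_tD_t+C\Lambda^2\sum_v\sqrt{n_v}$, where $n_v$ counts the probes of $v$. For a site of level $\delta$, we have $\sqrt{n_v}\le\delta n_v+1/\delta$. Lemma~\ref{lem:count} then gives $\E\sum_v\sqrt{n_v}=\tO(\Rb)$. Hence $R_T=\tO(\Rb)$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

We may assume $J\le T^{1/3}$. Indeed, the class grows with $J$, and $\sqrt{JT}$ has order $T^{2/3}$ at $J=\lfloor T^{1/3}\rfloor$. It suffices to prove a lower bound for each of the two summands in \eqref{eq:rate}.

\paragraph{Embedding.}
We construct laws for a valuation $y\in[0.4,0.6]$. Each consists of at most $J$ atoms and a density that is bounded and H\"older on $\mathbb R$, with an absolute constant $H_0$. As in \cite{xw26}, add uninformative covariates: let $x_t=d^{-1/2}(1,\pm1,\dots,\pm1)$ with independent fair signs, $\ths=\sqrt d\,(\E y,0,\dots,0)$ and $\xi=y-\E y$. All four assumptions then hold with the stated constants. The contexts have the same law in every instance, so they act only as extra randomness for the policy.

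\paragraph{Base law.}
Fix a smooth nondecreasing $\psi(p)\ge\max\{p,0.45\}$, with equality outside $[0.4,0.5]$. Fix a smooth nonincreasing $\chi$ that equals $1$ for $p\le0.55$ and $0$ for $p\ge0.6$. The demand curve $G_0=0.45\chi/\psi$ has a smooth density $f_0$, and $pG_0(p)\le0.45$ everywhere. On $I=[0.5,0.55]$, we have $pG_0(p)=0.45$, $f_0\ge1$ and $G_0\in[0.81,0.9]$.

\paragraph{Perturbations.}
Split $I$ into $m$ windows $I_i$ of length $W=1/(20m)$. For $a\in(0,1]$, let
\[
\varphi_i(p)=aW^{\beta-2}\operatorname{dist}(p,\mathbb R\setminus I_i).
\]
This tent satisfies $0\le\varphi_i\le f_0$, has $(\beta-1)$-H\"older constant at most $1$, and has mass $aW^\beta/4\le1/80$. Cut $I_i$ into $nk\le J$ consecutive slices, open on the left and closed on the right, each of $\varphi_i$-mass $\eta=aW^\beta/(4nk)$. Group them into $n$ blocks of $k$ consecutive slices.

Instance $(i,b)$ has density $f_0-\varphi_i$. The removed mass is returned as at most $J$ atoms:
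\begin{itemize}[itemsep=0pt]
\item each slice outside block $b$ places mass $\eta$ at its left endpoint;
\item block $b$ places mass $k\eta$ at its right endpoint $z_{i,b}$.
\end{itemize}
Its demand curve $G_{i,b}(p)=\Pp(y\ge p)$ satisfies
\[
G_{i,b}-G_0\in
\begin{cases}
\{0\}&\text{outside }I_i,\\
[-\eta,0]&\text{on $I_i$ outside block }b,\\
[0,k\eta]&\text{on block }b,
\end{cases}
\]
with value $k\eta$ at $z_{i,b}\ge1/2$. So every price outside block $b$ has regret at least $k\eta/2$. On $I$, all these demands lie in $[0.79,0.92]$. There, the Bernoulli Kullback--Leibler divergence is at most $14$ times the squared difference of the means.

\paragraph{Averaging.}
Let $T_i$ and $T_{i,b}$ count the prices posted in window $i$ and in its block $b$. Let $\Pp_{i,b}$ be the law of the history in instance $(i,b)$. Suppose that $mn\ge2$, and that for some reference law $\Pp_0$ the average of $\mathrm{KL}(\Pp_0\|\Pp_{i,b})$ over $(i,b)$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average of $\E_{i,b}T_{i,b}$ is at most $T/(mn)+T/4\le3T/4$. Some instance then has
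\begin{equation}\label{eq:avg}
R_T\ge Tk\eta/8 .
\end{equation}

\paragraph{The interaction term.}
Take $a=1$, $k=\lfloor J^{1/3}\rfloor$, $n=k^2$ and $m=2\lceil(T/k^6)^{1/(2\beta+1)}\rceil$. Use the base law as reference. The chain rule gives
\[
\mathrm{KL}(\Pp_0\|\Pp_{i,b})\le14\eta^2\big(\E_0T_i+k^2\E_0T_{i,b}\big).
\]
The average over the $mk^2$ instances is at most
\[
\frac{28\,T\eta^2}{m}\le\frac{28}{6400}\cdot\frac{T}{k^6m^{2\beta+1}}<\frac18 .
\]
Since $T\ge k^6$, we have $m\le4(T/k^6)^{1/(2\beta+1)}$. So \eqref{eq:avg} gives, for absolute constants $c_1,c_2>0$,
\[
R_T\ge\frac{T}{32k^2(20m)^\beta}\ge c_1T^{\frac{\beta+1}{2\beta+1}}k^{\frac{2\beta-2}{2\beta+1}}\ge c_2T^{\frac{\beta+1}{2\beta+1}}J^{\frac{2\beta-2}{6\beta+3}} .
\]

\paragraph{The atomic term.}
For $J=1$ the previous bound already dominates $\sqrt{JT}$. For $J\ge2$, take $m=k=1$, $n=J$ and $a=J^{3/2}/\sqrt T\le1$, so that $\eta=20^{-\beta}\sqrt{J/T}/4$. As reference, let every slice place its mass at its left endpoint. The demand of instance $(1,b)$ differs from the reference by $\eta$ on slice $b$, and nowhere else. The average divergence is at most $14T\eta^2/J<1/8$. So \eqref{eq:avg} gives $R_T\ge\sqrt{JT}/12800$. This proves the theorem. \qed

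\paragraph{Densities that may jump.}
For the remark in Section~\ref{sec:setup}, replace $\varphi_i$ by the indicator of $I_i$, and take $n=k=1$ and $m=2\lceil T^{1/3}\rceil$. Each instance has one atom, of mass $\eta=W$. The average divergence from the base law is at most $14TW^2/m<1/8$. So \eqref{eq:avg} gives $R_T=\Omega(T^{2/3})$, as in \cite{kl}.

\end{document}
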